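# Looped Transformers Recognize Majority and Parity on an Open Ball of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

For wide transformers of constant depth, the parameters that recognize Parity or First with a margin form a null set, and with a stabilized layer norm this set is empty (Kövér et al., 2026). We ask how far in depth such results extend. To keep the parameter space fixed, we apply one softmax layer repeatedly and add a bounded position and timestep encoding at each pass. We construct an open ball of parameters in which *every* point recognizes Majority and First at all lengths $N$ in depth $O(\log N)$, Parity in depth $O(\log^2 N)$, and any symmetric function in depth $O(\log^3 N)$. The encodings depend on the function and the length, but not on the point of the ball. With a stabilized layer norm, depth $\Omega(\log N)$ is necessary even for a single parameter vector, so the bounds for Majority and First are optimal. The construction detects a signal of size $1/N$ through parameter errors of constant size. It makes the signal oscillate and sweeps the layer slowly through a period-doubling instability.

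## 1 Introduction

A hand-built transformer shows that a function is expressible, but not whether the construction survives a small change of its weights. A recent line of work argues that for sensitive functions it cannot. Hahn and Rofin (2024) show that highly sensitive transformers lie in sharp minima. Kövér et al. (2026) study the volume of the solution set. When the layer-norm stabilizer $\epsilon$ is positive, they find that no parameter vector recognizes a non-constant function with a margin on long inputs. When $\epsilon=0$ and the width is large relative to the depth, almost every transformer has strings of sensitivity zero, so Parity and First occupy null sets. They conjecture that Majority occupies a set of positive measure.

These results fix the depth. Greater depth can amplify the $O(1/N)$ influence of one input bit (Hahn, 2020), but amplification alone does not enlarge the solution set. In an averaging layer, an error of size $\rho$ in a bias has the same effect as flipping about $\rho N$ bits, and later layers amplify both. One might therefore expect Parity and Majority to need increasingly precise weights at any depth.

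We show that this expectation is false. We take the layer of Kövér et al. and loop it, so that the parameter space does not grow with the depth. As in the Universal Transformer (Dehghani et al., 2019), each pass receives a bounded encoding of the position and the timestep. Table 1 summarizes the results.

| Function | Depth $o(\log N)$, $\epsilon>0$ | Depth sufficient for an open ball, $\epsilon\ge0$ |
|---|---|---|
| Majority, First, non-constant $m$-sparse functions ($m$ fixed) | no solution | $O(\log N)$ |
| Parity | no solution | $O(\log^2N)$ |
| Any non-constant symmetric function | no solution | $O(\log^3N)$ |

*Table 1. The middle column is Prop. 3.1 and the right column is Thm. 4.6. One ball serves all functions and all lengths.*

The closest volume result is due to Zhu and Chiang (2026). For one-layer models with $\log N$-scaled attention, they obtain constant volume for First using unbounded positional encodings. Their volumes for Majority tend to zero, and those for Parity are eventually zero. Parity has constructions at specially chosen weights (Chiang and Cholak, 2022; Kozachinskiy et al., 2026; Xie et al., 2026), and Dooley et al. (2026) compute every symmetric function with one weight vector by changing the positional encoding. The expressivity of looping is studied by Giannou et al. (2023), Merrill and Sabharwal (2025) and, with timestep encodings, Xu and Sato (2025). We know of no earlier encoder for Majority or Parity that tolerates an error of fixed size in every parameter at all lengths.

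Our mechanism comes from analog electronics. Goto's (1959) parametron computes a majority by letting a weak input select the phase of a period-two oscillation. Chopper amplifiers separate a signal from a constant offset by modulating the signal (Enz and Temes, 1996). To reach accuracy $1/N$ in $O(\log N)$ layers, we use the exponentially accurate slow curves known from delayed bifurcations (Neishtadt, 1987; Baesens, 1991; Fruchard and Schäfke, 2008). Our contribution is to show that the permutation symmetry of attention supplies a modulation that no parameter error can bias, and to build exact counting from it. We prove every estimate that we need.

## 2 Preliminaries

Throughout, $N\ge1$ is the input length, $[N]=\{1,\dots,N\}$ and $\ell=\log_2(N+1)$. For $y\in\mathbb R^D$ we write $|y|=\|y\|_2/\sqrt D$. For a tuple of vectors, $\|y\|=\max_n|y_n|$.

### 2.1 Boolean Functions

The **sensitivity** of $f\colon\{0,1\}^N\to\{0,1\}$ at $x$ is the number of single-bit flips that change $f(x)$. **Majority** accepts the strings with more ones than zeros, **Parity** those with an even number of ones, and **First** those with $x_1=1$. A function is **symmetric** if it depends only on the number of ones, and **$m$-sparse** if it depends on at most $m$ positions. Sparse majorities and parities apply Majority and Parity to a fixed non-empty set of positions.

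### 2.2 Transformers

A **layer** maps $u_1,\dots,u_{N+1}\in\mathbb R^D$ to $y_1,\dots,y_{N+1}$ by

$$
c_n=\sum_{i=1}^H\frac{\sum_j\exp\big((K^iu_j)^\top Q^iu_n\big)\,V^iu_j}{\sum_j\exp\big((K^iu_j)^\top Q^iu_n\big)},
\qquad
y_n=\mathrm{LN}_\epsilon\big(u_n+\sigma c_n+\nu(\sigma u_n+c_n)\big).
\tag{1}
$$

Here $\nu(z)=W_2\,\mathrm{ReLU}(W_1z+\phi_1)+\phi_2$, and all matrices are $D\times D$. Layer norm is $\mathrm{LN}_\epsilon(d)=Pd/\sqrt{|Pd|^2+\epsilon}$, where $P$ projects onto the mean-zero vectors. The choice $\sigma=0$ gives the layer of Kövér et al., and $\sigma=1$ gives that of Hahn and Rofin. Our results hold for both.

A **schedule** of depth $L$ for length $N$ is an array of features $p_n^t\in[-1,1]^R$, for $n\in[N+1]$ and $t\in[L]$. It depends on neither the input string nor the parameters. On input $x$, the **looped transformer** sets $x_{N+1}=\mathrm{EOS}$ and $y_n^0=e(x_n)$. It obtains $y^t$ by applying the same layer (1) to

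$$u_n=y_n^{t-1}+Ep_n^t,$$

and it outputs $T(\theta,x)=w^\top y^L_{N+1}+\omega$.

### 2.3 Parameterization and Recognition

The vector $\theta\in\mathbb R^M$ contains all weights and biases of the layer, the read-out $(w,\omega)$, the symbol representation $e$ and the matrix $E$. Its dimension does not depend on $N$ or $L$. Kövér et al. hold the embeddings fixed, and perturbing them too only strengthens our result.

Under a given schedule, $\theta$ **recognizes $f$ with margin $\xi>0$** if $(2f(x)-1)\,T(\theta,x)\ge\xi$ for all $x\in\{0,1\}^N$.

## 3 Below Logarithmic Depth

We first check that looping and schedules do not by themselves remove the obstruction. The following is the Lipschitz argument of Hahn (2020) and Kövér et al. (Cor. 3.4), with the dependence on depth made explicit.

**Proposition 3.1.** *Let $\epsilon,\xi>0$ and let $\Theta\subset\mathbb R^M$ be compact. There is a constant $C$ such that, if some $\theta\in\Theta$ recognizes a non-constant function on $\{0,1\}^N$ with margin $\xi$ under a schedule of depth $L$, then $N\le C^{L+1}$.*

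*Proof.* Take two strings with different labels that differ only at position $j$. Let $\Delta_t$ be the largest difference between their activations after layer $t$ at a position other than $j$, so $\Delta_0=0$. All layer inputs are bounded in terms of $\Theta$.

Consider layer $t+1$ at a position $n\ne j$, and divide the numerator and denominator of each head in (1) by $N+1$. Each then differs between the two strings by $O(\Delta_t+1/N)$, and the denominator is bounded below. The MLP and $\mathrm{LN}_\epsilon$ are Lipschitz, so $\Delta_{t+1}=O(\Delta_t+1/N)$. Iterating gives $\Delta_L\le C_1^L/N$ for a constant $C_1$. The margin requires $2\xi=O(\Delta_L)$. ∎

## 4 Logarithmic Depth and Beyond

We now construct the ball. We describe protocols in which positions communicate only by voting, build an ideal layer that runs them, and show that all nearby layers run them too.

**Positions compute by voting.** Each position holds a **state** $q\in\mathcal S=\{\pm1\}^k$. The first three bits form its **ballot**, with value

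$$v(q)=q(1)+\tfrac12q(2)+\tfrac12q(3)\in\{0,\pm1,\pm2\}.$$

The fourth bit is the **anchor**, the fifth is the **result**, and the rest are **memory**. An assignment of states is **balanced** if each anchor value occurs at a quarter or more of the positions. Balance lets a position read its own state through attention, which is needed when $\sigma=0$. Initially, position $n$ has anchor $(-1)^n$, its memory records $x_n$, and its other bits are $+1$.

**Definition 4.1.** A **protocol** is a fixed sequence of steps of two kinds.

- In a **local step**, each position $n$ applies a prescribed map $\Gamma_n\colon\mathcal S\to\mathcal S$.
- A **vote** is specified by an involution $\iota$ of $\mathcal S$ with $v\circ\iota=-v$. Let $\mu$ be the empirical distribution of the current states $(q_n)$, and let $g=\sum_q\mu(q)v(q)$ be the mean ballot. The vote is **legal** if $(\iota q_n)$ is balanced, $g\neq0$, and
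$$\|\mu-\mu\circ\iota\|_1\le4|g|.\tag{2}$$
It sets every result bit to $\operatorname{sgn}g$.

The protocol **computes** $f$ if, on every input, all assignments are balanced, all votes are legal, and the final result bit at EOS is $2f(x)-1$.

Condition (2) says that in a close vote the two sides are nearly mirror images, memory included. We need it because a perturbed layer reacts to every bit of the state. Ballots are integers, so a legal vote has $|g|\ge1/(N+1)$.

**Lemma 4.2.** *For an absolute constant $k$, there are protocols that compute*

1. *Majority and every sparse majority with one vote;*
2. *every DNF with $s$ terms with $s$ votes;*
3. *every $m$-sparse parity with $O(\log 2m)$ votes;*
4. *every symmetric function with $O(\ell^2)$ votes.*

The proof is in App. A. From now on $k$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $k$, $\epsilon$ and $\xi$.

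**Rescaling removes the residual connections.** Given $\hat\theta\in\mathbb R^M$ and $\kappa>0$, define $\theta$ by

$$V^i=\hat V^i/\kappa,\qquad W_1=\kappa\hat W_1,\qquad W_2=\hat W_2/\kappa^2,\qquad\phi_2=\hat\phi_2/\kappa^2,\tag{3}$$

leaving the other parameters unchanged. Let $\hat c_n$ and $\hat\nu$ be computed from $\hat\theta$. The output of the layer is then

$$\mathrm{LN}_{\kappa^4\epsilon}\big(\kappa^2u_n+\sigma\kappa\hat c_n+\hat\nu(\sigma\kappa u_n+\hat c_n)\big).\tag{4}$$

We regard (4) as a family indexed by $\vartheta=(\hat\theta,\kappa)$, which makes sense at $\kappa=0$ too. Our **ideal layer** will be a point $\vartheta_*=(\hat\theta_*,0)$.

For given features, we write $F_\vartheta$ for the map $y^{t-1}\mapsto y^t$, and $F_*$ for $F_{\vartheta_*}$. We also allow any finite index set $J$ with probability weights $\pi_j$, which multiply the $j$-th terms of both sums in (1). Balance and the mean ballot are then measured with $\pi$.

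**An ideal layer updates the states and one oscillator.** A **register** is one of a fixed family of orthogonal mean-zero vectors of norm $|\cdot|=1$. We write $y[i]$ for the coefficient of $y$ along register $i$. Activations use $k$ state registers and three more, called the oscillator, the ballast and the unit. In these registers, define

$$
I(q,s,r)=\gamma(s,r)\,\big(q,\ s,\ \beta(r),\ 1\big),\qquad
\gamma(s,r)=\big(k+1+s^2+\beta(r)^2\big)^{-1/2},
$$

where $\Lambda=4\sqrt{k+3}$ and $\beta(r)=4\Lambda(1-r)$. For $s\in[-1,1]$ and $r\in[0,1]$, we say that $y$ **encodes $(q_n)$ at $(s,r)$ with error $\delta$** if $|y_n-I(q_n,s,r)|\le\delta$ for all $n$.

Through layer norm, the ballast controls the **gain** $\lambda(s,r)=\Lambda\gamma(s,r)$. On $[-1,1]\times[0,1]$,

$$
\lambda\ge\tfrac15\ \text{ always},\qquad
\lambda\le\tfrac12\ \text{ if } r\le\tfrac12,\qquad
\lambda\ge4\ \text{ if } r\ge1-\tfrac1{4\Lambda}.
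\tag{5}
$$

Put $\gamma_0=1/(5\Lambda)$, so that $\gamma_0\le\gamma\le1$. Put $\eta=1/(400\Lambda)$, and let $\psi$ clip a number to $[-1,1]$.

The features of a position consist of a sign code for an **instruction**, a **clock** value common to all positions, and a **seed**. The seed is $(-1)^n$ in the first layer and zero afterwards, and we count its contribution as part of $y^0$. An instruction is either a map $\mathcal S\to\mathcal S$ or the instruction *listen*, which copies $s\in\{\pm1\}$ into the result bit.

**Lemma 4.3.** *There are $D,H,R$, an ideal layer $\vartheta_*$ and $\bar\delta\in(0,\gamma_0/2]$ with the following property. Let $y$ encode a balanced assignment with mean ballot $g$ at $(s,r)$ with error $\delta\le\bar\delta$. Give each position an instruction and the clock value $r'\in[0,1]$, and assume $|s|=1$ if any instruction is listen. Then $F_*(y)$ encodes the updated states at $(s',r')$ with error $\eta\delta/4$, where*

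$$s'=-\psi\big(\lambda(s,r)(s+g)+z\big)\quad\text{for some }|z|\le2\Lambda\delta.\tag{6}$$

*Moreover, at $\vartheta_*$ the tuple $y^0$ encodes the initial states at $(0,0)$ with error $0$, and the read-out is $2\xi/\gamma_0$ times the result register.*

The proof is in App. B.

**Parameter errors only shift a slow curve.** To hold a vote, all positions execute $\iota$ for $\tau$ layers while the clock rises linearly to $1$. The mean ballot then alternates between $g$ and $-g$.

For intuition, consider the scalar recursion $s_{t+1}=-\lambda_t(s_t+(-1)^tg+b)$ with an unknown offset $b$. The contributions of $g$ to $s_\tau$ all have the same sign. Those of $b$ alternate in sign, and they nearly cancel when $\lambda_t$ varies slowly.

The next lemma makes this cancellation rigorous for the full layer and for all parameter errors at once. It concerns a perfectly tied population, indexed by $J=\mathcal S$.

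**Lemma 4.4.** *Let $\|\vartheta-\vartheta_*\|_2\le\rho\le c$, let $\tau\ge C$, and put $h=1/\tau$. Let $\iota$ be an involution with $v\circ\iota=-v$, and let $\pi=\pi\circ\iota$ be a balanced distribution on $\mathcal S$. Then there is a curve $o\colon[0,1]\to(\mathbb R^D)^{\mathcal S}$ with $\|o(r)\|\le C\rho$ such that $Y_q(r)=I(q,0,r)+o_q(r)$ satisfies*

$$\big|F_\vartheta(Y(r))_q-Y_{\iota q}(r+h)\big|\le2^{-c\tau}\qquad(q\in\mathcal S,\ 0\le r\le1-h).$$

*Here the layer uses weights $\pi$, instruction $\iota$ and clock value $r+h$.*

The proof is in App. C. The curve depends on $\vartheta$ and appears only in the analysis.

**The oscillator finds the winner.** Measured from the slow curve, the error made by a perturbed layer is a small *fraction* of the current signal. A relative error of this kind cannot reverse the signal's sign.

**Lemma 4.5.** *Let $\|\vartheta-\vartheta_*\|_2\le\rho\le c$, and let $\tau\ge C\ell$ be even. Suppose that $y$ encodes a balanced assignment $(q_n)_{n\in[N+1]}$ at $(s,0)$ with error $\bar\delta/2$, and that the vote $\iota$ is legal, with mean ballot $g$. Apply $F_\vartheta$ with instruction $\iota$ and clock values $1/\tau,2/\tau,\dots,1$. The output encodes $(q_n)$ at $(\operatorname{sgn}g,1)$ with error $\bar\delta/2$.*

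The proof is in App. D.

**One ball runs every protocol.** Combining the lemmas gives our main result.

**Theorem 4.6.** *Fix $\epsilon\ge0$, $\sigma\in\{0,1\}$ and $\xi>0$. There are $D,H,R$, a constant $C$ and an open ball $U\subset\mathbb R^M$ with the following property. For every $N\ge1$ and every function below, there is a schedule of at most the stated depth under which every $\theta\in U$ recognizes the function with margin $\xi$.*

1. *Majority and every sparse majority, including First: depth $C\ell$.*
2. *A DNF with at most $s\ge1$ terms: depth $Cs\ell$. This gives depth $C2^m\ell$ for every $m$-sparse function.*
3. *An $m$-sparse parity: depth $C\ell\log_2(2m)$. Parity: depth $C\ell^2$.*
4. *Any symmetric function: depth $C\ell^3$.*

*Proof.* Take a protocol from Lem. 4.2 and merge consecutive local steps. Implement each local step by one layer with clock value $0$. Implement each vote by the $\tau=O(\ell)$ layers of Lem. 4.5, followed by one *listen* layer with clock value $0$. This gives the stated depths.

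Let $\|\vartheta-\vartheta_*\|_2\le\rho$, where $\rho$ is a small constant. We claim that between steps, the activations encode the protocol's states at some $(s,0)$ with error $\bar\delta/2$. Initially the error is at most $C\rho$. By Lem. 4.3 and the Lipschitz bound of Lem. C.1(a), a local or *listen* layer updates the states correctly and leaves error at most $\eta\bar\delta/4+C\rho\le\bar\delta/2$. Lem. 4.5 supplies the value $s=\operatorname{sgn}g$ that *listen* copies. This proves the claim.

The final result register at EOS therefore has the correct sign and magnitude at least $3\gamma_0/4$. Hence $(2f(x)-1)T\ge3\xi/2-C\rho\ge\xi$.

None of the conditions on $\rho$ involves $N$ or the protocol. Fix $\kappa=\rho/2$. The linear bijection (3) maps $\{\|\hat\theta-\hat\theta_*\|_2<\rho/2\}$ onto an open subset of $\mathbb R^M$, and we take $U$ to be a ball inside it. ∎

## 5 Implications

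For $\epsilon>0$, Prop. 3.1 and Thm. 4.6 locate the depth at which solutions appear.

**Corollary 5.1.** *Let $\epsilon>0$ and let $\Theta\supset U$ be compact. For Majority, First, and non-constant $m$-sparse functions with $m$ fixed, both of the following depths have order $\log N$ as $N\to\infty$:*

- *the least depth at which some $\theta\in\Theta$ recognizes the function with margin $\xi$;*
- *the least depth at which all $\theta\in U$ do so under one schedule.*

For these functions, tolerance to errors in every parameter thus costs only a constant factor in depth.

Kövér et al. (Thm. 4.5) show that a random transformer of fixed depth and sufficient width almost surely has many strings of sensitivity zero. No bound of this form extends to looped transformers of logarithmic depth.

**Corollary 5.2.** *Let $\epsilon\ge0$. Draw $\theta$ from any distribution with a positive density on $U$, such as a nondegenerate Gaussian. There are schedules of depth $O(\log N)$ under which, with positive probability, $\theta$ classifies all strings of all lengths $N\ge1$ with margin $\xi$ and no string has sensitivity zero. There are schedules of depth $O(\log^2N)$ under which, with positive probability, it classifies all these strings and each has sensitivity $N$.*

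*Proof.* Use the schedules for First and Parity on the event $\theta\in U$. ∎

**The Majority conjecture.** Conj. 5.5 of Kövér et al. concerns fixed depth, and we do not prove it in that form. Indeed, it fails when $D-1>4L$: their Lem. 4.4, applied to all neighbors of one nearly balanced string, shows that the solution set is then null. Thm. 4.6 gives the conjectured positive measure in the looped model, at the optimal depth when $\epsilon>0$.

The schedule for Majority is simple. Its only position-dependent feature is $(-1)^n$ at the input. The other features mark the first and last layers and give a linear clock in between.

## 6 Discussion

**Where does the precision come from?** Two exact properties survive any change of $\theta$: the layer treats all positions alike, and all passes use the same layer. The first makes a tied vote exactly symmetric. The second makes parameter errors constant in time, while the signal alternates. We also assume real-valued activations and a clock equal to $t/\tau$. The theorem therefore concerns errors in the shared parameters. It does not cover fresh noise of constant size at each pass.

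**How tight are the bounds?** For Parity with $\epsilon>0$, a gap remains between $\log N$ and $\log^2N$. For $\epsilon=0$ our construction applies but Prop. 3.1 does not, and we prove no depth lower bound for shared weights in that case. We also do not know whether a ball exists without timestep encodings.

**What does this say about learning?** Looped transformers can length-generalize on Parity in experiments (Fan et al., 2025). Our result shows that, once timestep encodings are allowed, a measure-zero argument cannot rule out such behavior. It does not show that training finds the ball. The width in our construction is a very large constant, and the radius is a very small one.

## 7 Conclusion

The null-set results for sensitive functions depend on bounded depth. A single looped layer recognizes Majority and First on an open ball of parameters in logarithmic depth, and Parity in squared logarithmic depth. High sensitivity to the input is therefore compatible with a length-independent tolerance in every weight.

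## A Proof of Lem. 4.2

In every vote, EOS casts ballot $-1$ and the other positions cast $0$ or $\pm2$. Each of the values $\pm2$ has a unique code. If $d$ is the number of ballots $+2$ minus the number of ballots $-2$, then $(N+1)g=2d-1$. So $g\ne0$, and $g>0$ exactly when $d>0$. To verify (2), we use that every integer $d$ satisfies

$$2\max(|d|,1)+2\le4|2d-1|.\tag{7}$$

**Majority on a set $S$.** One local step prepares the vote. It makes the anchors alternate along $S\cup\{N+1\}$, and separately along $[N]\setminus S$. The ones in $S$ cast $+2$, the zeros in $S$ cast $-2$, and the other input positions cast $0$. All memory is erased. Let $\iota$ negate the ballot bits and the anchor of every state with $v\ne0$, and fix the other states.

Let $a\ge2$ and $b\ge0$ be the sizes of the two alternating sets. Both before and after $\iota$, each anchor value occurs at least $\lfloor a/2\rfloor+\lfloor b/2\rfloor\ge(a+b)/4$ times. Both assignments are therefore balanced.

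Let $n_{\alpha\beta}$ count the positions in $S$ with anchor $\alpha$ and ballot $2\beta$. Let $d'\in\{0,\pm1\}$ be the sum of the anchors on $S$. Then $n_{++}-n_{--}=(d+d')/2$ and $n_{-+}-n_{+-}=(d-d')/2$. Including EOS,

$$(N+1)\|\mu-\mu\circ\iota\|_1=|d+d'|+|d-d'|+2\le2\max(|d|,1)+2.$$

By (7) the vote is legal, and it returns the majority. For $S=[N]$ the initial anchors already alternate, so all positions can use the same local map.

**Comparisons and broadcasts.** The remaining protocols never change an anchor, so they stay balanced. They use the involution that negates only the ballot bits of states with $v\ne0$.

Let $A,B\subseteq[N]$ be disjoint, and suppose each position can tell from its index and state which set, if either, contains it. Let $A$ cast $+2$, let $B$ cast $-2$, and let the other input positions cast $0$. We have $(N+1)\|\mu-\mu\circ\iota\|_1=2|d|+2$, and hence a legal vote, in two cases.

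- In a **comparison**, all positions in $A\cup B$ have the same state outside the ballot bits. Every position learns whether $|A|>|B|$.
- In a **broadcast**, $B=\emptyset$ and the states are arbitrary. Every position learns whether $A$ is empty.

**DNFs.** For each term, broadcast the set of positions whose bit violates the term. EOS remembers whether any of these sets was empty.

**Halving a set.** Let $S\subseteq[N]$ be a fixed set of size $m$, and number its elements with distinct $b$-bit labels, where $b=\lceil\log_2m\rceil$. Let $X\subseteq S$ be a set marked in memory whose members all have the same state. We partition $X$ into $X_+$, $X_-$ and a free part $X_\circ$, starting from $X_\circ=X$. We maintain

$$\big||X_+|-|X_-|\big|\le|X_\circ|.\tag{8}$$

Round $j=1,\dots,b$ proceeds as follows.

1. Compare $X_+$ with $X_-$. During this vote their members record their side only in the ballot, so their other bits agree.
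2. Split $X_\circ$ by the $j$-th bit of the label, and compare the two parts.
3. Move the smaller part into the smaller of $X_+$ and $X_-$, breaking ties by a fixed rule.

Outcomes of earlier votes are the same at all positions, so remembering one does not spoil a comparison.

To check (8), let the two parts have sizes $f\le f'$, and let the old discrepancy be $d\le f+f'$. The new discrepancy is $|d-f|\le f'$, and $f'$ is the new size of $X_\circ$.

After round $b$, all free members have the same label, so $|X_\circ|\le1$. Compare $X_+$ with $X_-$ once more, and move any remaining free member to the smaller side. By (8), the two sides now differ by at most one. Two further comparisons, one in each direction, reveal $|X|\bmod2$ and identify a side of size $\lfloor|X|/2\rfloor$. In total we use $2b+3$ votes.

**Parity on a set $S$.** Halve the set of odd positions in $S$ that hold a one. Its members share an anchor and a symbol, so they can be given the same state. Do the same for the even positions. EOS combines the two remainders.

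**Symmetric functions.** For $N\le5$, use a DNF. For $N\ge6$ we have $2\lceil\ell\rceil\le N$. Repeated halving produces the $\lceil\ell\rceil$ binary digits of a count, least significant first, in $O(\ell^2)$ votes. We store these digits away from the positions being counted.

1. Count the ones at odd positions, storing digit $j$ at position $2j$.
2. Broadcast each digit, store it at position $2j-1$, and erase it at position $2j$.
3. Count the ones at even positions, storing digit $j$ in a second bit at position $2j-1$.
4. Broadcast both counts digit by digit. Every position $n$ adds them using one carry bit and checks whether the sum equals $n$.
5. Broadcast the set of $n\in[N]$ that passed the check and for which the function differs on strings with $n$ ones and with no ones.

The last outcome determines the value of the function. All these protocols use a bounded number of memory bits. ∎

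## B Proof of Lem. 4.3

We use saturating gates to make the discrete updates insensitive to small errors, as Omlin and Giles (1996) do for recurrent networks.

**Embeddings.** Give the finitely many instructions distinct codes in $\{\pm1\}^{k'}$, so that $R=k'+2$. Add $k'$ instruction registers, a clock register, and one scratch register per head. Put $B=16\Lambda/\eta$.

The matrix $E$ writes the code into the instruction registers, $B$ times the clock value into the clock register, and $\gamma(0,0)$ times the seed into the anchor register. For a symbol with initial state $q$, let $e$ be $I(q,0,0)$ with the anchor register set to zero. Choose the read-out as in the statement, with $\omega=0$. This proves the last sentence of the lemma.

**Attention.** Each head has a scalar value and writes to its own scratch register. For each state, instruction, oscillator and unit register $i$, one head has score $A\,u_n[i]\,u_j[\mathrm{anchor}]$ and value $u_j[\mathrm{anchor}]$. Here $A$ is a constant chosen below. Call the output of this head $\alpha_i$.

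Two further heads have score zero. One outputs the average $\bar r$ of $u_j[\mathrm{clock}]/B$. The other outputs the average $\bar\zeta$ of

$$\zeta(u_j)=\Lambda\big(u_j[\mathrm{osc}]+u_j[1]+\tfrac12u_j[2]+\tfrac12u_j[3]\big),$$

where $1,2,3$ are the ballot registers. We have $|\zeta(y)|\le2\Lambda|y|$ and $\zeta(I(q,s,r))=\lambda(s,r)(s+v(q))$.

**MLP.** A **pattern** assigns signs $\varsigma_i$ to a set $Z$ of registers and has a successor state.

- For each map $\Gamma$ and state $q$, one pattern specifies $q$ and the code of $\Gamma$. Its successor is $\Gamma(q)$.
- For each state $q$ and each sign, one pattern specifies $q$, the code of *listen*, and that sign in the oscillator. Its successor is $q$ with that sign as its result bit.

For each pattern, define

$$
\chi=\sum_{i\in Z}\varsigma_i\alpha_i-(|Z|-1)\,\alpha_{\mathrm{unit}},\qquad
\mathrm{gate}=\mathrm{ReLU}\big(\tfrac{2\chi}{\gamma_0}+\tfrac12\big)-\mathrm{ReLU}\big(\tfrac{2\chi}{\gamma_0}-\tfrac12\big).
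$$

The MLP writes

- the sum over patterns of gate times successor into the state registers;
- $-\psi(\bar\zeta)=1-\mathrm{ReLU}(\bar\zeta+1)+\mathrm{ReLU}(\bar\zeta-1)$ into the oscillator;
- $\beta\big(\mathrm{ReLU}(\bar r+1)-1\big)$ into the ballast;
- $1$ into the unit register.

Take $D$ large enough for all registers and hidden units. Unused hidden units have zero weights and bias $-1$.

**Correctness.** Write $\gamma=\gamma(s,r)$. Call register $i$ *readable* if it is a state, instruction or unit register, or if it is the oscillator and $|s|=1$. Since $\delta\le\gamma_0/2$, a readable $u_n[i]$ has its intended sign and magnitude at least $\gamma_0/2$.

In the head for such a register, positions whose anchor has the sign of $u_n[i]$ get score at least $A\gamma_0^2/4$. The others get a negative score. By balance, the latter receive total attention at most $3e^{-A\gamma_0^2/4}$. Hence

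$$\big|\alpha_i-\gamma\operatorname{sgn}u_n[i]\big|\le\bar\delta+6e^{-A\gamma_0^2/4}.$$

Whether or not the oscillator is readable, $|\alpha_{\mathrm{osc}}|\le\gamma+\bar\delta$.

Choose $\bar\delta$ and $A$ so that the displayed bound is at most $\gamma_0/(4(k+k'+1))$. The pattern that matches position $n$ then has $\chi\ge\gamma-\gamma_0/2\ge\gamma_0/2$. Every other pattern disagrees on a readable register, so it has $\chi\le-\gamma+\gamma_0/2\le-\gamma_0/2$. Thus the matching gate equals $1$ and all others equal $0$. Every gate pre-activation has absolute value at least $1/2$.

Finally, $|\bar r-r'|\le\delta/B$ and $|\bar\zeta-\lambda(s,r)(s+g)|\le2\Lambda\delta$. If $q_n'$ is the updated state, then (4) at $\kappa=0$ gives exactly

$$F_*(y)_n=I\big(q_n',-\psi(\bar\zeta),\bar r\big).\tag{9}$$

Normalization is $1$-Lipschitz outside the unit ball, so $I$ is $1$-Lipschitz in $s$ and $4\Lambda$-Lipschitz in $r$. Replacing $\bar r$ by $r'$ in (9) therefore costs at most $4\Lambda\delta/B=\eta\delta/4$. ∎

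## C Proof of Lem. 4.4

### C.1 The layer is regular, uniformly in the length

Fix a finite set $J$ with states $(q_j)$, and give every index the instruction $\iota$. We regard the layer as a function $F(\vartheta,y,\pi,r')$ of the parameters, the tuple, the weights and the clock value. On these arguments we use the norm $\max(\|\vartheta\|_2,\|y\|,\|\pi\|_1,|r'|)$.

A point $\big(\vartheta_*,(I(q_j,0,r))_j,\pi,r\big)$ is **quiet** if $r\in[0,1]$, the weights $\pi$ are balanced, and their mean ballot is at most $1/(2\Lambda)$ in absolute value.

**Lemma C.1.** *There are $\rho_0>0$ and $C$, independent of $J$, such that the following hold.*

*(a) If $\|\vartheta-\vartheta_*\|_2\le\rho\le\rho_0$ and $\|y\|,\|\tilde y\|\le3$, then $\|F_\vartheta(y)-F_*(\tilde y)\|\le C(\rho+\|y-\tilde y\|)$. This holds for any common features and probability weights.*

*(b) Within distance $\rho_0$ of a quiet point, $F$ extends holomorphically to complex arguments, with first and second derivatives bounded by $C$. The extension is given by one formula for all quiet points.*

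*Proof.* Each head is a ratio of two $\pi$-weighted sums of a fixed entire function of $(\vartheta,u_n,u_j)$. On bounded sets, both sums are bounded and Lipschitz in our norm, with constants independent of $J$. At real arguments with probability weights, the denominator is at least $e^{-C}$.

(a) It follows that the argument of the layer norm in (4) is Lipschitz in $(\vartheta,y)$. At $\vartheta_*$ its unit register equals $1$ for every input, so this register is at least $1/2$ when $\rho_0$ is small. On that region, layer norm is Lipschitz in its argument and its stabilizer.

(b) At a quiet point $|\bar\zeta|\le1/2$ and $\bar r\ge0$. By App. B, every hidden pre-activation therefore has absolute value at least $1/2$. Its sign depends only on $\iota$ and the state at that index. Replace each ReLU by the identity or by zero according to this sign, and extend $|Pd|^2$ as a quadratic polynomial.

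On a complex ball of radius $2\rho_0$, the attention denominators, the pre-activations and the expression under the square root all move by $O(\rho_0)$. That expression is at least $1$ at the center. So for small $\rho_0$ the formula is holomorphic and bounded on this ball, and it agrees with $F$ at real arguments. Cauchy's estimates along complex lines and planes bound the first two derivatives on the ball of radius $\rho_0$, independently of $J$. ∎

### C.2 Constructing the slow curve

We apply $\Theta(\tau)$ successive corrections on shrinking complex domains, following the method of Neishtadt (1984).

Let $\Omega(w)=\{r\in\mathbb C:\operatorname{dist}(r,[0,1])<w\}$. The tuple $I^0(r)=(I(q,0,r))_{q\in\mathcal S}$ is holomorphic near $[0,1]$. Since $\pi$ is $\iota$-invariant, its mean ballot is zero, so $(\vartheta_*,I^0(r),\pi,r)$ is quiet for $r\in[0,1]$. Define

$$\Phi(o,r)_{\iota q}=F\big(\vartheta,I^0(r)+o,\pi,r+h\big)_q-I(\iota q,0,r+h).$$

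We must make $\Phi(o(r),r)-o(r+h)$ exponentially small.

By Lem. C.1(b), there is a constant $\rho_1>0$ such that $\Phi$ is holomorphic in $(\vartheta,o,r,h)$, with bounded first and second derivatives, whenever $r\in\Omega(\rho_1)$ and $\|\vartheta-\vartheta_*\|_2,\|o\|,|h|<\rho_1$. At $\vartheta=\vartheta_*$, Eq. (9) gives $\Phi(0,r)=0$ for $r\in[0,1-h]$, and hence on all of $\Omega(\rho_1)$. For our $\vartheta$, therefore,

$$\|\Phi(0,r)\|\le C_1\rho\qquad\text{on }\Omega(\rho_1).\tag{10}$$

**The linearization has no eigenvalue near one.** Let $\mathcal A(r)=\partial_o\Phi(0,r)$. First take $\vartheta=\vartheta_*$, $h=0$ and $r\in[0,1]$. By (9),

$$\mathcal Ao=-\bar\zeta(o)\,\partial_sI+\bar r(o)\,\partial_rI.$$

Here $\bar\zeta(o)=\sum_q\pi(q)\zeta(o_q)$ and $\bar r(o)=\sum_q\pi(q)o_q[\mathrm{clock}]/B$, and the derivatives of $I$ are the tuples evaluated at $(q,0,r)$.

The functional $\bar r$ vanishes on both derivatives. Because the mean ballot is zero, $\bar\zeta(\partial_rI)=0$ and $\bar\zeta(\partial_sI)=\lambda$, where $\lambda=\lambda(0,r)>0$. It follows that $\mathcal A^3=-\lambda\mathcal A^2$, and so

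$$(1-\mathcal A)^{-1}=1+\mathcal A+\frac{\mathcal A^2}{1+\lambda}.$$

This inverse is uniformly bounded. The second derivatives of $\Phi$ are bounded too, so after shrinking $\rho_1$ we have $\|(1-\mathcal A(r))^{-1}\|\le C_2$ for all allowed $\vartheta$, $h$ and $r\in\Omega(\rho_1)$.

**Each correction halves the residual.** Put $w_j=\rho_1-j(4C_2+1)h$. Starting from $o^{(0)}=0$, define on $\Omega(w_j)$

$$
\mathcal R_j(r)=\Phi(o^{(j)}(r),r)-o^{(j)}(r+h),\qquad
\Delta_j=(1-\mathcal A)^{-1}\mathcal R_j,\qquad
o^{(j+1)}=o^{(j)}+\Delta_j.
$$

We claim that, as long as $w_j>0$, we have $\|\mathcal R_j\|\le m_j:=2^{-j}C_1\rho$ on $\Omega(w_j)$. For $j=0$ this is (10).

Assume the claim up to $j$. Then $\|\Delta_j\|\le C_2m_j$, and both $o^{(j)}$ and $o^{(j+1)}$ are bounded by $2C_1C_2\rho$. This is less than $\rho_1$ for small $\rho$. Using $\mathcal R_j+\mathcal A\Delta_j=\Delta_j$, we obtain on $\Omega(w_{j+1})$

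$$
\mathcal R_{j+1}=\big[\Phi(o^{(j)}+\Delta_j,r)-\Phi(o^{(j)},r)-\mathcal A\Delta_j\big]+\big[\Delta_j(r)-\Delta_j(r+h)\big].
$$

By the second-derivative bound, the first bracket is at most $C\rho\,\|\Delta_j\|$. For small $\rho$, this is at most $m_j/4$.

Every point of the segment $[r,r+h]$ is the center of a disk of radius $4C_2h$ inside $\Omega(w_j)$. Cauchy's estimate therefore bounds the second bracket by $h\cdot C_2m_j/(4C_2h)=m_j/4$. This proves the claim.

Stop at $j=\lfloor\rho_1\tau/(8C_2+2)\rfloor$, where $w_j\ge\rho_1/2$, and put $o=o^{(j)}$. This curve is real on $[0,1]$ and bounded by $2C_1C_2\rho$. When $C_1\rho\le1/2$, its residual is at most $2^{-c\tau}$ with $c=\rho_1/(8C_2+2)$. ∎

## D Proof of Lem. 4.5

### D.1 Errors are relative to the signal

Let $\pi=(\mu+\mu\circ\iota)/2$. This distribution is balanced and $\iota$-invariant, so Lem. 4.4 provides a curve $o$.

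Put $r_t=t/\tau$ and $q_n^t=\iota^tq_n$. The states at time $t$ have mean ballot $(-1)^tg$. By (2), their empirical distribution $\mu_t$ satisfies $\|\mu_t-\pi\|_1\le2|g|$.

Let $y^t$ be the activations after $t$ layers of the vote, and subtract the curve:

$$o^t_n=o_{q_n^t}(r_t),\qquad\hat y^t=y^t-o^t.$$

Set $s_0=s$, and let $s_{t+1}$ be the value $s'$ that Lem. 4.3 assigns to $\hat y^t$. Put

$$\delta_t=\max_n|\hat y_n^t-I(q_n^t,s_t,r_t)|,\qquad
\mathcal E^t=F_\vartheta(\hat y^t+o^t)-F_*(\hat y^t)-o^{t+1}.$$

Then $\hat y^{t+1}=F_*(\hat y^t)+\mathcal E^t$. As long as $\delta_t\le\bar\delta$, Lem. 4.3 and Lem. C.1(a) give

$$\delta_{t+1}\le\tfrac\eta4\delta_t+\|\mathcal E^t\|,\qquad\|\mathcal E^t\|\le C\rho.\tag{11}$$

For small $\rho$, we have $\delta_0\le\bar\delta/2+C\rho\le\bar\delta$, and then $\delta_t\le\bar\delta/4$ for all $t\ge1$. All these quantities are therefore well defined.

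Let $Z_t=|s_t|+|g|+\delta_t$. We claim that

$$\|\mathcal E^t\|\le C\rho Z_t+2^{-c\tau}.\tag{12}$$

If $Z_t\ge\min(\rho_0/2,1/(2\Lambda))$, this follows from (11). Otherwise, consider

$$G(y,\pi')=F(\vartheta,y+o^t,\pi',r_{t+1})-F(\vartheta_*,y,\pi',r_{t+1}).$$

The two arguments of $F$ differ by a fixed vector of norm at most $C\rho$. By the second-derivative bound in Lem. C.1(b), $G$ is $C\rho$-Lipschitz wherever both arguments lie within $\rho_0$ of the same quiet point. We make two replacements in $\mathcal E^t$, and each stays in such a region.

1. With $J=[N+1]$ and uniform weights, replace $\hat y^t$ by $(I(q_n^t,0,r_t))_n$. The latter tuple gives a quiet point because $|g|\le1/(2\Lambda)$. The tuple moves by at most $|s_t|+\delta_t<\rho_0/2$, so $G$ changes by at most $C\rho Z_t$.
2. Positions with equal states now carry equal vectors. We may therefore index by $J=\mathcal S$, with weights $\mu_t$ and offset $o(r_t)$, without changing any output. Replace $\mu_t$ by $\pi$. The weights move by at most $2|g|<\rho_0$, so $G$ changes by at most $C\rho|g|$.

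After both replacements, the ideal layer outputs exactly $I(\iota q,0,r_{t+1})$ at state $q$. What remains of $\mathcal E^t$ is $F_\vartheta(Y(r_t))_q-Y_{\iota q}(r_{t+1})$, which Lem. 4.4 bounds by $2^{-c\tau}$. This proves (12).

Choose $\rho$ so that $C\rho\le\eta/2$ in (12). Since $|g|\ge1/(N+1)$, taking $\tau\ge C\ell$ ensures $2^{-c\tau}\le\eta|g|/4$. Then (11) and (12) yield

$$\delta_{t+1}\le\eta\,(|s_t|+|g|+\delta_t).\tag{13}$$

### D.2 The oscillator locks to the correct phase

Put $a_t=(-1)^t\operatorname{sgn}(g)\,s_t$, $b_t=2\Lambda\delta_t$ and $\lambda_t=\lambda(s_t,r_t)$. Write $\bar g=|g|\in[1/(N+1),2]$. Since $\psi$ is odd, (6) and (13) become

$$
a_{t+1}=\psi\big(\lambda_t(a_t+\bar g)+z_t\big),\qquad|z_t|\le b_t,\qquad
b_{t+1}\le\tfrac1{200}\big(|a_t|+\bar g+b_t\big).
$$

**The initial condition is forgotten.** While $r_t\le1/2$, we have $\lambda_t\le1/2$ by (5). The quantity $X_t=|a_t|+2b_t$ then satisfies $X_{t+1}\le0.51(X_t+\bar g)$, and $X_0\le C$. So from some time $t_0=O(\ell)$ until time $\tau/2$, we have $X_t\le2\bar g$. From time $t_0+1$ until $\tau/2$, we also have $b_t\le\bar g/10$. We take $\tau\ge2(t_0+22)$.

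At these times $\lambda_t\bar g+z_t\ge\bar g/10$. If $a_t<0$, then $\lambda_ta_t\ge a_t$, so $a_{t+1}\ge a_t+\bar g/10$. Since $a_t\ge-2\bar g$, by time $t_0+21$ we reach

$$a_t\ge0,\qquad b_t\le\tfrac1{10}(a_t+\bar g).\tag{14}$$

**The correct phase persists.** Assume (14) at any time $t<\tau$. Since $\lambda_t\ge1/5$ and $a_t+\bar g\le3$,

$$
a_{t+1}\ge\psi\big((\lambda_t-\tfrac1{10})(a_t+\bar g)\big)\ge\tfrac1{10}(a_t+\bar g),\qquad
b_{t+1}\le\tfrac{1.1}{200}(a_t+\bar g)\le\tfrac1{10}a_{t+1}.
$$

Thus (14) holds at all later times.

**The signal saturates.** During the last $\lfloor\tau/(4\Lambda)\rfloor$ layers, (5) gives $\lambda_t\ge4$. Hence $a_{t+1}\ge\min\{1,3(a_t+\bar g)\}$. As $\bar g\ge1/(N+1)$, we get $a_\tau=1$ once $\tau\ge C\ell$.

Because $\tau$ is even, $s_\tau=\operatorname{sgn}g$ and $q_n^\tau=q_n$. Adding the offset back, $y^\tau$ encodes $(q_n)$ at $(\operatorname{sgn}g,1)$ with error at most $\bar\delta/4+C\rho\le\bar\delta/2$. ∎
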